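\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{titlesec}
\titlelabel{\thetitle.\quad}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Leverage Threshold for the Transformed Fay-Herriot Model with Unknown Measurement Error Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small area predictors for log-transformed data with mismeasured covariates treat the measurement error variance as known. Mosaferi, Ghosh and Steorts suggested that a wrong value could be detected by a test and repaired by adaptive estimation. We determine how far this can be done. We use the functional model with an intercept and normal errors, where the variances are common to the $m$ areas and the unknown parameters, including the whole measurement error covariance matrix, range over a compact region. Suppose that the leverages of the true log covariates are at most $\kappa(\log m)/m$. We prove that there is a sharp threshold at
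$$\kappa^*=2\sqrt{1-r_0^2}\,\big/\arccosh(1/r_0),$$
where $r_0$ is the least squared canonical correlation between the true covariates and the data. Below the threshold, the minimax mean squared error for the slope is $m^{-(1-\kappa/\kappa^*)+o(1)}$, and the minimax worst-area relative prediction error has the same limit as when the variance is known. Above it, there is no uniformly consistent estimator of the slope, specification testing can fail completely, and a constant multiple of the direct estimator is asymptotically minimax for the worst-area relative prediction error.
\end{abstract}

\section{Introduction}\label{sec:intro}

The area-level model of \citet{fay1979} improves a direct survey estimator by borrowing strength from covariates. When the covariates are themselves survey estimates, their error must be accounted for \citep{ybarra2008}. For positive and skewed variables, \citet{mosaferi2021} take logarithms of both the response and the covariates, and they obtain an empirical Bayes (EB) predictor on the original scale. Their model is functional: the true covariates are unknown constants. The measurement error covariance matrix is treated as known.

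They leave two directions open. First, after observing that a misspecified error variance biases the slope, they suggest an adaptive estimator and a specification test (their Sec.~4.2.2). Second, they ask for a correction under which the EB predictor no longer loses to the direct estimator (their Sec.~5). In this paper, we find the limits of both improvements when the error variance is not taken on trust.

\subsection{Misspecified Error Variances}\label{sec:motivation}

In the application of \citet{mosaferi2021} to the Census of Governments, the error variance of the log covariate comes from a Taylor approximation to a sampling variance. Such a figure can be inaccurate, and it omits any nonsampling error. One would like to check it against the data.

The logarithm makes this difficult. When the error variance is unknown, the slope is identified through the non-normality of the true covariate \citep{reiersol1950}, and logarithms are used because they bring skewed data close to normality. On the other hand, small area theory routinely assumes that all leverages are $O(m^{-1})$ \citep{rao2015}. This bounds the standardized covariates and so keeps them away from normality. A normal sample has largest leverage about $2(\log m)/m$. We study the range between these two cases.

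\subsection{Our Contribution}\label{sec:contribution}

We consider a fixed number $p$ of covariates, an intercept, normal errors, a known common sampling variance $\psi$, and an unknown common error covariance matrix $\Sigma$. The parameters lie in a compact region, and the leverages are at most $\kappa(\log m)/m$. With $\kappa^*\in(0,2)$ defined in Eq.~(\ref{eq:threshold}), we prove the following minimax results as $m\to\infty$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
 & $0<\kappa<\kappa^*$ & $\kappa>\kappa^*$\\ \hline
Mean squared error for the slope & $m^{-(1-\kappa/\kappa^*)+o(1)}$ & bounded away from $0$\\
Cost of estimating the EB parameters & $m^{-(1-\kappa/\kappa^*)+o(1)}$ & bounded away from $0$\\
Limit of the worst-area relative MSPE & $1-e^{-\bar\gamma\psi}$ & $1-e^{-\psi}$\\ \hline
\end{tabular}
\end{center}

Here MSPE is the mean squared prediction error, and $\bar\gamma<1$ is the largest weight given to the direct estimate over the parameter region. The value $1-e^{-\bar\gamma\psi}$ is also the limit, for every $\kappa$, when $\Sigma$ is known. The value $1-e^{-\psi}$ is attained by a multiple of the direct estimator. By this criterion, not knowing $\Sigma$ costs nothing below the threshold and costs the whole benefit of the model above it. The same threshold governs specification testing. Since $\kappa^*<2$, the failure begins at leverages strictly smaller than those of a normal sample.

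Sec.~\ref{sec:prior} reviews earlier work. Sec.~\ref{sec:model} gives the model, an estimator, and a least favorable family of designs. Sec.~\ref{sec:main} proves the two main theorems. Sec.~\ref{sec:numerical} evaluates the threshold, and Sec.~\ref{sec:discussion} discusses the scope of the results.

\subsection{Prior Work}\label{sec:prior}

\citet{slud2006} studied the log-transformed model without measurement error. \citet{mosaferi2023} corrected the bias of the predictor of \citet{mosaferi2021} and gave unbiased estimating equations, again for known error variances. \citet{bell2019} compared functional, structural and naive predictors at the level of individual areas.

Turning to unknown error variances, \citet{bickel1987} treated efficient estimation of the slope for a fixed non-normal covariate distribution, and \citet{gassiat2022} proved identifiability under unknown error distributions. The transfer of nonidentifiability from the structural model to the functional one by randomizing the covariates is classical \citep[see][]{gleser1983}. The closest quantitative work known to us is that of \citet{sokol2014}, who studied independent component analysis with normal sources under a vanishing amount of contamination. These papers do not give a threshold in terms of the design, or a bound on small area prediction error.

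Next, we need to know how closely a bounded variable plus normal noise can imitate a normal variable. For a variable bounded by $B$ and squared correlation $r$, the bounds of \citet{polyanskiy2014} place the least divergence between $\exp\{-(1+o(1))B^2r/(1-\sqrt{1-r})^2\}$ and $\exp\{-(1+o(1))B^2/2\}$. A sharp threshold requires matching bounds, which we prove in Lemma~\ref{lem:approx}. Gauss quadrature was used for the related finite-support problem by \citet{wu2010}; see also \citet{ma2024}. We use a rescaled quadrature rule of the kind studied by \citet{karvonen2021}, and a rescaled Hermite basis of the kind used for Gaussian kernels by \citet{fasshauer2012}. The mixture density estimate in Sec.~\ref{sec:estimation} follows \citet{ghosal2001} and \citet{zhang2009}.

\section{Area-Level Logarithmic Model with Unknown Error Variance}\label{sec:model}

Let $Y_i=\exp(\theta_i)$ be the quantity of interest in area $i=1,\dots,m$, and let $y_i=\exp(z_i)$ be its direct estimator. Let $W_i\in\mathbb R^p$ be the nonrandom vector of true log covariates, and let $w_i$ be its measurement. The model is
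\begin{equation}\label{eq:model}
z_i=\theta_i+e_i,\qquad \theta_i=\alpha+\beta^\top W_i+\nu_i,\qquad w_i=W_i+\eta_i,
\end{equation}
where $e_i\sim N(0,\psi)$, $\nu_i\sim N(0,\sigma^2)$ and $\eta_i\sim N_p(0,\Sigma)$ are all independent. We observe $U_i=(z_i,w_i^\top)^\top$, and $\psi>0$ is known.

\begin{remark}
\citet{mosaferi2021} define and simulate $\theta_i$ as in Eq.~(\ref{eq:model}), without an intercept, but they derive their predictor after adding $\beta^\top\eta_i$ to $\theta_i$. Like \citet{mosaferi2023}, we keep Eq.~(\ref{eq:model}) throughout and include an intercept.
\end{remark}

Define the moments and leverages of the design by
$$\mu=\frac1m\sum_{i=1}^mW_i,\qquad \Omega=\frac1m\sum_{i=1}^m(W_i-\mu)(W_i-\mu)^\top,\qquad h_{ii}=\frac{1+(W_i-\mu)^\top\Omega^{-1}(W_i-\mu)}{m}.$$
Write $\phi=(\alpha,\beta,\sigma^2,\Sigma,\mu,\Omega)$, and regard it as a point of a Euclidean space in which $\Sigma$ and $\Omega$ range over symmetric matrices. We impose two conditions.

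\medskip
\noindent\textit{Condition 1.} $\phi\in\Theta$, where $\Theta$ is a known nonempty compact set that is the closure of its interior. On $\Theta$, $\sigma^2\ge0$ and the matrices $\Sigma$ and $\Omega$ are positive definite.

\noindent\textit{Condition 2.} $\max_ih_{ii}\le\kappa(\log m)/m$, where $\kappa>0$ is fixed.
\medskip

The set $\Theta$ may be an arbitrarily small ball. Let $\mathcal P_m$ be the set of all $(\alpha,\beta,\sigma^2,\Sigma,W_1,\dots,W_m)$ that satisfy both conditions. Put
\begin{equation}\label{eq:aDS}
a=\begin{pmatrix}\alpha+\beta^\top\mu\\ \mu\end{pmatrix},\quad D=\begin{pmatrix}\beta^\top\Omega^{1/2}\\ \Omega^{1/2}\end{pmatrix},\quad V=\diag(\sigma^2+\psi,\Sigma),\quad S=DD^\top+V.
\end{equation}
Then $U_i\sim N(a+Dt_i,V)$ with $t_i=\Omega^{-1/2}(W_i-\mu)$. The observation in a randomly chosen area has mean $a$ and covariance $S$. Its least squared canonical correlation with the true covariate is
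$$r(\phi)=\lambda_{\min}(D^\top S^{-1}D)=\frac{\lambda_{\min}(M)}{1+\lambda_{\min}(M)},\qquad M=D^\top V^{-1}D,$$
where we used $D^\top S^{-1}D=M(I+M)^{-1}$. The threshold is
\begin{equation}\label{eq:threshold}
\kappa^*=K(r_0),\qquad r_0=\min_{\phi\in\Theta}r(\phi),\qquad K(r)=\frac{2\sqrt{1-r^2}}{\arccosh(1/r)}.
\end{equation}
Since $\arccosh(1/r)=\operatorname{artanh}\sqrt{1-r^2}$, the function $K$ increases continuously from $0$ to $2$ on $(0,1)$.

We write $\Phi$ for the standard normal law in any dimension, $Z$ for a standard normal variable, and $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Positive constants $c$ and $C$ may change from line to line. They never depend on $m$, on the area, or on the point of $\mathcal P_m$.

\subsection{Mean Squared Prediction Error}\label{sec:mspe}

In this section, we define the risks that we study. Let
$$\gamma=\frac{\beta^\top\Sigma\beta+\sigma^2}{\beta^\top\Sigma\beta+\sigma^2+\psi},\qquad\bar\gamma=\max_\Theta\gamma<1,\qquad \hat\theta_i=\gamma z_i+(1-\gamma)(\alpha+\beta^\top w_i).$$
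For known parameters, the predictor of \citet{mosaferi2021} and its best constant multiple are
$$\hat Y_i(\phi)=\exp\{\hat\theta_i+\gamma\psi/2\},\qquad Y_i^*(\phi)=\exp\{\hat\theta_i+2(1-\gamma)\sigma^2-3\gamma\psi/2\}.$$
Both depend on $\phi$ only through $\xi=(\alpha,\beta,\sigma^2,\Sigma\beta)$.

To verify the second formula, note that every predictor $\delta_i$ satisfies
\begin{equation}\label{eq:tilt}
\frac{E(\delta_i-Y_i)^2}{EY_i^2}=\tilde E(\delta_ie^{-\theta_i}-1)^2,
\end{equation}
where $\tilde E$ replaces the law of $\nu_i$ by $N(2\sigma^2,\sigma^2)$ and leaves the other errors unchanged. Under $\tilde E$, $\hat\theta_i-\theta_i$ is normal with mean $-2(1-\gamma)\sigma^2$ and variance $\gamma\psi$. Also,
\begin{equation}\label{eq:best}
\min_{b\in\mathbb R}E(be^{\sqrt\tau Z}-1)^2=1-e^{-\tau},\quad\text{attained at } b=e^{-3\tau/2}
\end{equation}
\citep[cf.][]{zellner1971}. Hence $Y_i^*(\phi)$ has relative MSPE $1-e^{-\gamma\psi}$ in every area. Likewise, the best multiple $e^{-3\psi/2}y_i$ of the direct estimator has relative MSPE $1-e^{-\psi}$.

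\begin{definition}
With infima over all measurable functions of $U_1,\dots,U_m$, let
\begin{gather*}
R_m^{\beta}=\inf_{\hat\beta}\sup_{\mathcal P_m}E|\hat\beta-\beta|^2,\qquad
R_m^{\mathrm{EB}}=\inf_{\delta}\sup_{\mathcal P_m}\frac1m\sum_{i=1}^mE\{\delta_i-\hat Y_i(\phi)\}^2,\\
R_m=\inf_\delta\sup_{\mathcal P_m}\max_{i}\frac{E(\delta_i-Y_i)^2}{EY_i^2}.
\end{gather*}
Let $R_m^{\Sigma}$ be defined like $R_m$, except that the predictors may also use the true $\Sigma$.
\end{definition}

These expectations are unconditional. The risk $R_m^{\mathrm{EB}}$ measures the cost of estimating the parameters in the EB predictor, which is the role of the term $M_{2i}$ in \citet{mosaferi2021}.

\subsection{Distance of a Bounded Covariate from Normality}\label{sec:approx}

In this section, we derive the function $K$. For a law $G$ on $\mathbb R$ and $0<r<1$, let $g_{G,r}$ be the density, with respect to $\Phi$, of $\sqrt r\,X+\sqrt{1-r}\,Z$, where $X\sim G$ is independent of $Z$. Let $\|\cdot\|$ be the norm of $L^2(\Phi)$, and define
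$$\varepsilon(B,r)=\inf\big\{\|\sqrt{g_{G,r}}-1\|:\ G([-B,B])=1\big\}.$$
This is nondecreasing in $r$. Indeed, $r$ can be lowered by shrinking and adding further noise, which preserves $\Phi$ and cannot increase Hellinger distance.

Let $H_n$ be the Hermite polynomials that are orthonormal under $\Phi$. We use the recurrence $xH_n=\sqrt{n+1}H_{n+1}+\sqrt nH_{n-1}$, the relation $EH_n(\sqrt rx+\sqrt{1-r}Z)=r^{n/2}H_n(x)$, and the identities
$$\sum_{n\ge0}\frac{s^nH_n(x)}{\sqrt{n!}}=e^{sx-s^2/2},\qquad\sum_{n\ge0}q^nH_n(x)^2=\frac{e^{qx^2/(1+q)}}{\sqrt{1-q^2}}\quad(0<q<1)$$
\citep{szego1975}. We also use the bound $|H_n(x)|\le e^{x^2/4}$ of \citet{indritz1961}.

\begin{lemma}\label{lem:approx}
Fix $0<r<1$ and let $B\to\infty$.
\begin{itemize}
\item[(a)] $\varepsilon(B,r)^2\ge\exp\{-(1+o(1))B^2/K(r)\}$.
\item[(b)] There is a symmetric law $G$ on $[-B,B]$ with $\|g_{G,r}-1\|^2\le\exp\{-(1+o(1))B^2/K(r)\}$.
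\end{itemize}
\end{lemma}

\begin{proof}
Put $\omega=\sqrt{1-r^2}$ and $q=r/(1+\omega)$. Then
$$r=\frac{2q}{1+q^2},\qquad\omega=\frac{1-q^2}{1+q^2},\qquad K(r)=\frac{2\omega}{\log(1/q)}.$$
Thus $q^{2k}=\exp\{-(1+o(1))B^2/K(r)\}$ whenever $k\sim B^2/(4\omega)$. Let $\Phi_\omega=N(0,\omega)$, and let $\lambda(x)=\sqrt\omega\exp\{(1/\omega-1)x^2/2\}$ be the density of $\Phi$ with respect to $\Phi_\omega$.

Set $b=q/(1-q)$ and $\rho^2=1+2b=(1+q)/(1-q)$. The functions
$$T_n(y)=\rho^{1/2}H_n(\rho y)e^{-by^2/2},\qquad n\ge0,$$
form a complete orthonormal system in $L^2(\Phi)$, by a change of variable. They satisfy
\begin{align}
\sum_{n\ge0}q^nT_n(y)^2&=\frac1{1-q},\label{eq:id1}\\
ET_n(\sqrt r\,x+\sqrt{1-r}\,Z)&=c_r\,q^{n/2}\,H_n\big(x\sqrt{2/\omega}\big)/\lambda(x),\label{eq:id2}
\end{align}
where $c_r>0$ depends only on $r$. Eq.~(\ref{eq:id1}) holds because $q\rho^2/(1+q)=b$. For Eq.~(\ref{eq:id2}), multiply the left side by $s^n/\sqrt{n!}$ and sum over $n$. With $J=1+b(1-r)=(1+q)/(1+q^2)$, a Gaussian integral gives
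$$\Big(\frac\rho J\Big)^{1/2}\exp\Big\{-\frac{brx^2}{2J}+\frac{s\rho\sqrt r\,x}{J}-\frac{s^2}2\Big(1-\frac{\rho^2(1-r)}J\Big)\Big\}.$$
Here $br/J=1/\omega-1$, $\rho^2r/J^2=2q/\omega$, and $1-\rho^2(1-r)/J=q$. Comparing coefficients of $s^n$ proves Eq.~(\ref{eq:id2}).

First, we prove (a). For an integer $k$, let $j=\lceil\sqrt k\rceil$ and $P(x)=j^{-1/2}\sum_{n=k-j+1}^kH_n(x/\sqrt\omega)$. Then $\int P^2d\Phi_\omega=1$. The recurrence gives $\int xP^2d\Phi_\omega\sim2\sqrt{\omega k}$, so $\int x^2P^2d\Phi_\omega\ge(1-o(1))4\omega k$. We can therefore choose $k\sim B^2/(4\omega)$ such that
$$\Pi(x)=(x^2-B^2)P(x)^2\qquad\text{satisfies}\qquad\int\Pi\,d\Phi_\omega\ge1.$$
Expand $\Pi(x)=\sum_{n\le2k+2}a_nH_n(x\sqrt{2/\omega})$. We have $P(x)^2\le je^{x^2/(2\omega)}$ and $d\Phi_{\omega/2}/d\Phi_\omega=\sqrt2e^{-x^2/(2\omega)}$. Hence
$$\sum_na_n^2=\int\Pi^2d\Phi_{\omega/2}\le\sqrt2\,j\int(x^2-B^2)^2P^2d\Phi_\omega\le Ck^3,$$
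where the last step uses the recurrence twice. Define $T=c_r^{-1}\sum_na_nq^{-n/2}T_n$. Orthonormality gives the first of the following bounds, and the Cauchy-Schwarz inequality with Eq.~(\ref{eq:id1}) gives the second:
$$\|T\|\le Ck^{3/2}q^{-k},\qquad\sup_y|T(y)|\le Ck^{3/2}q^{-2k}.$$

Let $G$ be any law on $[-B,B]$, and write $g=g_{G,r}$ and $\epsilon=\|\sqrt g-1\|$. By Eq.~(\ref{eq:id2}),
$$\int Tg\,d\Phi=\int(\Pi/\lambda)\,dG\le0,\qquad\int T\,d\Phi=\int(\Pi/\lambda)\,d\Phi=\int\Pi\,d\Phi_\omega\ge1.$$
Since $g-1=2(\sqrt g-1)+(\sqrt g-1)^2$, it follows that
$$1\le\int T(1-g)\,d\Phi\le Ck^{3/2}\{\epsilon q^{-k}+(\epsilon q^{-k})^2\}.$$
Thus $\epsilon\ge ck^{-3/2}q^k$, which proves (a).

Second, we prove (b). Take $k=\lfloor B^2/(4\omega)\rfloor$. Let $x_l$ and $\pi_l>0$ be the nodes and weights of the $k$-point Gauss rule for $\Phi$. This rule is symmetric, it is exact in degrees below $2k$, and $|x_l|\le2\sqrt k$. It does not overestimate the integral of a polynomial whose $2k$-th derivative is nonnegative, so its even moments are at most those of $\Phi$. Therefore
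$$\sum_l\pi_le^{x_l^2/2}\le e^2\sum_l\pi_le^{(1-1/k)x_l^2/2}\le e^2\sqrt k.$$
Let $G_0$ put mass $\pi_l\lambda(\sqrt\omega x_l)$ at $\sqrt\omega x_l\in[-B,B]$, and define $g_0=g_{G_0,r}$ by linearity. By Eq.~(\ref{eq:id2}),
$$\int T_n(g_0-1)\,d\Phi=c_rq^{n/2}\Big\{\sum_l\pi_lH_n(\sqrt2x_l)-EH_n(\sqrt2Z)\Big\}.$$
The expression in braces vanishes for $n<2k$. For all $n$, its absolute value is at most $e^2\sqrt k+1$. Indeed, $|H_n(\sqrt2x)|\le e^{x^2/2}$, and $EH_n(\sqrt2Z)$ equals $\{2^{-n}\binom n{n/2}\}^{1/2}$ for even $n$ and zero for odd $n$. Parseval's identity gives $\|g_0-1\|^2\le Ckq^{2k}$. The total mass of $G_0$ differs from one by at most $\|g_0-1\|$, so normalizing $G_0$ proves (b).
\end{proof}

\subsection{Estimation of Unknown Parameters}\label{sec:estimation}

In this section, we estimate $\xi$. The residual $z_i-\beta^\top w_i$ has the same normal law in every area. After standardization, Lemma~\ref{lem:approx} keeps the pooled law of every orthogonal direction away from normality, and this locates $\beta$.

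\begin{lemma}\label{lem:est}
Assume Conditions 1--2. There is an estimator $\hat\phi$ with values in $\Theta$, not depending on $\kappa$, such that for every $\kappa<\kappa^*$,
$$\sup_{\mathcal P_m}\big(E|\hat\xi-\xi|^4\big)^{1/2}\le m^{-(1-\kappa/\kappa^*)+o(1)},\qquad\hat\xi=\xi(\hat\phi).$$
If $\Sigma$ is known, there is an estimator for which the left side is $O(m^{-1})$ for every $\kappa$.
\end{lemma}

\begin{proof}
Let $f_{\phi,G}$ be the density of the mixture $\int N(a+Dt,V)\,G(dt)$. Let $\mathcal F_m$ be the class of these densities for which $\phi\in\Theta$ and $G$ is a law on $\{|t|^2\le2\log m\}$ with mean zero and covariance $I$. The average $\bar f$ of the densities of $U_1,\dots,U_m$ belongs to $\mathcal F_m$. Its $G$ is the empirical law of the $t_i$, which is supported on $\{|t|\le B\}$ with $B^2=\kappa\log m$.

\emph{Step 1: estimating $\bar f$.} Choose $C_1$ so that, with probability at least $1-m^{-4}$, all $U_i$ lie in $\mathcal B=\{|u|\le C_1\sqrt{\log m}\}$. On $\mathcal B$, every member of $\mathcal F_m$ is at least $m^{-C_2}$. The normal kernel is a bounded multiple of $e^{-Q}$, where $Q$ is a quadratic polynomial in $t$ with $0\le Q\le C\log m$. Truncating the exponential series after $N=\lceil C_3\log m\rceil$ terms leaves an error of at most $m^{-C_2-2}$, if $C_3$ is large.

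By Carath\'eodory's theorem, $G$ can be replaced by a law on the same ball with $O(N^p)$ atoms and the same moments up to order $2N$. This changes $f_{\phi,G}$ on $\mathcal B$ by $O(m^{-C_2-2})$. The resulting density is a Lipschitz function of $\phi$, the atoms and the weights, with a constant that is polynomial in $\log m$. Partition these $O(N^p)$ coordinates by a grid of mesh $m^{-C_2-3}$, and keep one admissible point from each cell that contains one. For large $m$, we obtain a set $\mathcal N_m\subset\mathcal F_m$ with $\log|\mathcal N_m|\le C(\log m)^{p+1}$. For each $f\in\mathcal F_m$, some member of $\mathcal N_m$ is at least $\{1-1/(2m)\}f$ on $\mathcal B$.

Let $\hat f=f_{\hat\phi,\hat G}$ maximize $\prod_if(U_i)$ over $\mathcal N_m$. When all $U_i\in\mathcal B$, we have $\prod_i(\hat f/\bar f)(U_i)\ge1/2$. For a fixed $f$, Markov's inequality and the arithmetic-geometric mean inequality give
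$$P\Big\{\prod_i\frac f{\bar f}(U_i)\ge\frac12\Big\}\le\sqrt2\prod_iE\sqrt{\frac f{\bar f}(U_i)}\le\sqrt2\Big(\int\sqrt{f\bar f}\Big)^m\le\sqrt2e^{-md_H^2(f,\bar f)/2}.$$
By a union bound, with probability at least $1-Cm^{-4}$,
\begin{equation}\label{eq:hell}
d_H^2(\hat f,\bar f)\le C(\log m)^{p+1}/m.
\end{equation}

\emph{Step 2: standardizing.} Fix any $f'=f_{\phi',G'}\in\mathcal F_m$, mark its parameters with primes, and put $\Delta=\sqrt{\log m}\,d_H(f',\bar f)$. Fourth moments are $O(\log m)$ throughout $\mathcal F_m$. The inequality $|\int v(f'-\bar f)|\le d_H(f',\bar f)\{2\int v^2(f'+\bar f)\}^{1/2}$, applied to linear and quadratic functions $v$, gives
\begin{equation}\label{eq:moments}
|a-a'|+|S-S'|\le C\Delta.
\end{equation}
Let $Q_0$ be the image of $\bar f$ under $u\mapsto S^{-1/2}(u-a)$. Let $Q_1$ be the image of $f'$ under $u\mapsto S'^{-1/2}(u-a')$. Given $t$, the two maps send the normal component of $f'$ to normal laws whose means differ by $O(\Delta(1+|t|))$. Their covariances differ by $O(\Delta)$ and are uniformly positive definite, so their squared Hellinger distance is at most $C\Delta^2(1+|t|^2)$. Convexity of $d_H^2$ and the triangle inequality give $d_H(Q_0,Q_1)\le C\Delta$.

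\emph{Step 3: locating the slope.} With $A=S^{-1/2}D$, the law $Q_0$ is that of $At+N(0,I-AA^\top)$, where $t\sim G$. Let $n$ be the unit vector in the direction of $S^{1/2}(1,-\beta^\top)^\top$. Then $A^\top n=0$. Hence, under $Q_0$, the coordinate along $n$ is standard normal and independent of the orthogonal coordinates. Define $n'$ in the same way for $Q_1$.

Let $\chi$ be the angle between $n$ and $n'$. Suppose that $\sin\chi\ne0$, since otherwise the bound on $\sin\chi$ below is trivial. In their plane, choose unit vectors $b\perp n$ and $b'\perp n'$, so that $|b^\top b'|=|\cos\chi|$. The projections of $Q_0$ and $Q_1$ on this plane have densities of the form $g(b^\top u)$ and $\tilde g(b'^\top u)$ with respect to $\Phi$. Write $\sqrt g=\sum_lg_lH_l$, where $\sum_lg_l^2=1$ and $0\le g_0\le1$. The best approximation to $\sqrt{g(b^\top u)}$ by a function of $b'^\top u$ is its conditional expectation under $\Phi$. Therefore
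$$d_H^2(Q_0,Q_1)\ge\sum_{l\ge1}g_l^2(1-\cos^{2l}\chi)\ge(1-g_0)\sin^2\chi=\tfrac12\|\sqrt g-1\|^2\sin^2\chi.$$
The vector $b$ lies in $n^\perp$, which is the range of $A$. Thus $r=|A^\top b|^2\ge\lambda_{\min}(A^\top A)\ge r_0$. Moreover, $g=g_{G_b,r}$, where $G_b$ is the law of $b^\top At/\sqrt r$ and is supported on $[-B,B]$. We conclude that $|\sin\chi|\le C\Delta/\varepsilon(B,r_0)$.

By Eq.~(\ref{eq:moments}), a bound of the same form holds for the sine of the angle between $(1,-\beta^\top)$ and $(1,-\beta'^\top)$. These vectors are bounded and have first coordinate one, so the bound also holds for $|\beta-\beta'|$. Partitioning $a$ and $S$ according to $(z,w)$, we have
$$\alpha=a_z-\beta^\top a_w,\qquad\sigma^2=S_{zz}-\beta^\top S_{wz}-\psi,\qquad\Sigma\beta=S_{ww}\beta-S_{wz}.$$
Hence $|\xi-\xi'|\le C\Delta/\varepsilon(B,r_0)$. Take $f'=\hat f$ and use Eq.~(\ref{eq:hell}) and the compactness of $\Theta$. This gives
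$$\big(E|\hat\xi-\xi|^4\big)^{1/2}\le\frac{C(\log m)^{p+2}}{m\,\varepsilon(B,r_0)^2}+\frac C{m^2}.$$
Lemma~\ref{lem:approx}(a) yields $\varepsilon(B,r_0)^2\ge m^{-\kappa/\kappa^*-o(1)}$, which proves the first claim.

Finally, suppose that $\Sigma$ is known. The sample mean and covariance of the $U_i$ estimate $(a,S)$ with $L^4$ error $O(m^{-1/2})$, because $\sum_it_i=0$ and $\sum_it_it_i^\top=mI$. Choose the point of $\Theta$ with the given $\Sigma$ whose $(a,S)$ is closest to them. The second claim follows from $\Omega=S_{ww}-\Sigma$ and $\beta=\Omega^{-1}S_{wz}$.
\end{proof}

\subsection{A Least Favorable Family}\label{sec:family}

In this section, we construct models that have different slopes but almost the same distribution of the data. Fix $0<\vartheta<\kappa/\kappa^*$. Choose $\kappa_1<\kappa$ and $r_1\in(r_0,1)$ with $\kappa_1/K(r_1)>\vartheta$.

Choose an interior point $\phi_0=(\alpha,\beta,\sigma^2,\Sigma,\mu,\Omega)$ of $\Theta$ with $r(\phi_0)<r_1$ and $\beta\ne0$. Perturbing an eigenvector of $M$ if necessary, we find a unit vector $o$ with
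$$\frac{o^\top Mo}{1+o^\top Mo}<r_1,\qquad\beta^\top\Omega^{1/2}o\ne0.$$
Put $v_w=\Omega^{1/2}o$ and $v_z=\beta^\top v_w\ne0$. Let $F_0=\Omega^{1/2}O$, where $O$ is orthogonal with first column $o$. Let $F_s$ be $F_0$ with its first column divided by $\sqrt{1+s}$. Define $\phi_s$ by keeping $\mu$ fixed and setting
\begin{equation}\label{eq:curve}
\begin{gathered}
\beta_s=\beta+sv_z\Omega^{-1/2}o,\qquad\alpha_s=\alpha+(\beta-\beta_s)^\top\mu,\qquad\sigma_s^2=\sigma^2-sv_z^2,\\
\Sigma_s=\Sigma+\frac s{1+s}v_wv_w^\top,\qquad\Omega_s=F_sF_s^\top.
\end{gathered}
\end{equation}

Let $G$ be the law in Lemma~\ref{lem:approx}(b) for $r=r_1$ and $B^2=\kappa_1\log m$. Draw $t_1,\dots,t_m\in\mathbb R^p$ independently. Each has independent coordinates, of which the first has law $G$ and the others are uniform on $\{-1,1\}$. Set $W_i=\mu+F_st_i$, and generate data from Eq.~(\ref{eq:model}) with $(\alpha_s,\beta_s,\sigma_s^2,\Sigma_s)$. The $U_i$ are then independent with a common density $f_s$.

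\begin{lemma}\label{lem:family}
There is $s_0\in(0,1/2)$ such that the following hold uniformly for $|s|\le s_0$.
\begin{itemize}
\item[(a)] Conditions 1--2 hold with probability tending to one. This remains true if $t_1$ is replaced by any vector of length at most $2(\log m)^{1/4}$.
\item[(b)] $d_H^2(f_s,f_0)\le s^2m^{-\vartheta}$ for all large $m$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $s_0$ so small that $\phi_s$ is interior to $\Theta$ for $|s|\le s_0$. With $c_n=\int H_n\,dG$, Lemma~\ref{lem:approx}(b) gives
\begin{equation}\label{eq:epsm}
\epsilon_m^2:=\sum_{n\ge1}r_1^nc_n^2=\|g_{G,r_1}-1\|^2\le m^{-\kappa_1/K(r_1)+o(1)}.
\end{equation}
In particular, the variance of the symmetric law $G$ tends to one. Also, $|t_i|^2\le B^2+p$. By Chebyshev's inequality, the sample mean and covariance of the $t_i$ tend in probability to $0$ and $I$. This gives Condition 1. Leverages are affine invariant, so $m\max_ih_{ii}\le(\kappa_1+o_p(1))\log m$, which gives Condition 2. Replacing $t_1$ affects neither argument, and (a) follows.

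For (b), put $v_s=(\sqrt{1+s}\,v_z,\ v_w^\top/\sqrt{1+s})^\top$ and $V_s=\diag(\sigma_s^2+\psi,\Sigma_s)$. By Eq.~(\ref{eq:curve}), $U_i$ is the sum of $v_st_{i1}+N(0,V_s)$ and an independent vector whose law does not depend on $s$. Dropping that vector can only increase the Hellinger distance. The matrix $\Gamma=V_s+v_sv_s^\top$ also does not depend on $s$.

Set $b_s=\Gamma^{-1/2}v_s$. Then $|b_0|^2=o^\top Mo/(1+o^\top Mo)$, so we can decrease $s_0$ to ensure $|b_s|^2\le r_2$ for some $r_2<r_1$. It suffices to compare the laws of $b_st_{i1}+N(0,I-b_sb_s^\top)$. Their densities with respect to $\Phi$ are
$$L_s(u)=\sum_{n\ge0}c_n|b_s|^nH_n(b_s^\top u/|b_s|).$$
For unit vectors $b$ and $b'$, the inner product of $H_n(b^\top u)$ and $H_l(b'^\top u)$ is $(b^\top b')^n$ if $l=n$, and zero otherwise. Hence $\|L_s-1\|\le\epsilon_m$ and
$$\|L_s-L_{s'}\|^2=\sum_{n\ge1}c_n^2\,|b_s^{\otimes n}-b_{s'}^{\otimes n}|^2\le|b_s-b_{s'}|^2\sum_{n\ge1}n^2r_2^{n-1}c_n^2\le C(s-s')^2\epsilon_m^2.$$
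By Fatou's lemma, $\|\partial_sL_s\|^2\le C\epsilon_m^2$.

It remains to control the set where $L_s$ is small. We have $\Phi(L_s<1/2)\le4\epsilon_m^2$. Differentiating each normal component of the mixture shows that $|\partial_s\log L_s(u)|\le C(B^2+|u|^2)$. Therefore the Fisher information satisfies
$$I(s)=\int\frac{(\partial_sL_s)^2}{L_s}\,d\Phi\le C\epsilon_m^2+C\int_{L_s<1/2}(B^2+|u|^2)^2d\Phi\le C(\log m)^4\epsilon_m^2+Ce^{-c(\log m)^2},$$
where we split the last integral at $|u|=\log m$. Since $\|\sqrt{L_s}-\sqrt{L_0}\|^2\le s^2\sup I/4$, part (b) follows from Eq.~(\ref{eq:epsm}).
\end{proof}

\section{Minimax Bounds for Estimation and Prediction}\label{sec:main}

In this section, we prove the main results. First, we consider adaptive estimation and specification testing. Second, we compare arbitrary predictors with the direct estimator.

\subsection{Adaptive Estimation and Specification Testing}\label{sec:rates}

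The predictors involve $\Sigma$ only through $\Sigma\beta$. For a nominal matrix $\Sigma^{(0)}$ and $d>0$, we therefore consider testing
\begin{equation}\label{eq:test}
\Sigma=\Sigma^{(0)}\qquad\text{against}\qquad|(\Sigma-\Sigma^{(0)})\beta|\ge d
\end{equation}
within $\mathcal P_m$. The total error of a test is the sum of its two maximal error probabilities.

\begin{theorem}\label{thm:rates}
Assume Eq.~(\ref{eq:model}) and Conditions 1--2.
\begin{itemize}
\item[(a)] If $\kappa<\kappa^*$, then
$$R_m^\beta=m^{-(1-\kappa/\kappa^*)+o(1)}\qquad\text{and}\qquad R_m^{\mathrm{EB}}=m^{-(1-\kappa/\kappa^*)+o(1)}.$$
For every $\Sigma^{(0)}$ and $d$, some test of Eq.~(\ref{eq:test}) has total error tending to zero.
\item[(b)] If $\kappa>\kappa^*$, then $\liminf R_m^\beta>0$ and $\liminf R_m^{\mathrm{EB}}>0$. There are $\Sigma^{(0)}$ and $d$ for which every test of Eq.~(\ref{eq:test}) has total error at least $1-o(1)$.
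\end{itemize}
\end{theorem}

\begin{proof}
First, we prove the upper bounds. The bound on $R_m^\beta$ is Lemma~\ref{lem:est}. For the test, reject when $|\hat\Sigma\hat\beta-\Sigma^{(0)}\hat\beta|\ge d/2$. By the compactness of $\Theta$,
$$|\hat Y_i(\hat\phi)-\hat Y_i(\phi)|+|Y_i^*(\hat\phi)-Y_i^*(\phi)|\le C|\hat\xi-\xi|e^{C|U_i|}.$$
Since $|EU_i|\le C\sqrt{\log m}$, we have $Ee^{4C|U_i|}\le m^{o(1)}$. By the Cauchy-Schwarz inequality, uniformly in $i$ and over $\mathcal P_m$,
\begin{equation}\label{eq:plugin}
E\{\hat Y_i(\hat\phi)-\hat Y_i(\phi)\}^2+E\{Y_i^*(\hat\phi)-Y_i^*(\phi)\}^2\le m^{o(1)}\big(E|\hat\xi-\xi|^4\big)^{1/2}.
\end{equation}
This gives the upper bound on $R_m^{\mathrm{EB}}$.

Second, we prove the lower bounds. Let $P_s$ be the law of the data in Sec.~\ref{sec:family}, with the design conditioned to satisfy Conditions 1--2. It is a mixture of laws from $\mathcal P_m$. By Lemma~\ref{lem:family}, its total variation distance from $f_s^{\otimes m}$ is $o(1)$, and
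$$\mathrm{TV}(P_s,P_0)\le\sqrt m\,d_H(f_s,f_0)+o(1)\le|s|m^{(1-\vartheta)/2}+o(1).$$
In case (a), take $s=m^{-(1-\vartheta)/2}/2$, so that the distance is at most $1/2+o(1)$. In case (b), take $\vartheta>1$ and $s=s_0$, so that it tends to zero.

For any vector-valued functions $\delta$, $A_0$ and $A_s$ of the data,
\begin{equation}\label{eq:twopoint}
\int|\delta-A_0|^2dP_0+\int|\delta-A_s|^2dP_s\ge\frac12\int|A_s-A_0|^2\min(dP_0,dP_s).
\end{equation}
Taking $A_s=\beta_s$ gives $R_m^\beta\ge cs^2$.

Next, $\log\hat Y_i(\phi)$ is an affine function of $U_i$ with gradient $(\gamma,(1-\gamma)\beta^\top)$. On $\Theta$, $\beta$ is a Lipschitz function of this gradient. Thus the gradient of $\log\hat Y_i(\phi_s)-\log\hat Y_i(\phi_0)$ has length at least $cs$. Under $f_0$, the vector $U_i$ has an independent nondegenerate normal summand. So, for a smaller $c$, this difference exceeds $cs$ in absolute value with probability at least $3/4$. Also, $|U_i|\le C$ with probability at least $3/4$. It follows that $|\hat Y_i(\phi_s)-\hat Y_i(\phi_0)|\ge cs$ with probability at least $1/2$. By independence under $f_0^{\otimes m}$,
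$$P_0\Big[\frac1m\sum_i\{\hat Y_i(\phi_s)-\hat Y_i(\phi_0)\}^2\ge cs^2\Big]\to1.$$
Eq.~(\ref{eq:twopoint}) now gives $R_m^{\mathrm{EB}}\ge cs^2$. In case (a), we finish by letting $\vartheta\uparrow\kappa/\kappa^*$.

Finally, in case (b), take $\Sigma^{(0)}$ to be the matrix $\Sigma$ of $\phi_0$. Eq.~(\ref{eq:curve}) gives $(\Sigma_s-\Sigma^{(0)})\beta_s=sv_zv_w$. With $d=s_0|v_z||v_w|$, the laws $P_0$ and $P_{s_0}$ are mixtures over the two hypotheses in Eq.~(\ref{eq:test}). Every test has total error at least $1-\mathrm{TV}(P_0,P_{s_0})=1-o(1)$.
\end{proof}

\begin{remark}
Suppose that area $i$ has a known sampling variance $\psi_i\le\psi$ and error covariance $\Sigma-\Delta_i$, where $\Delta_i$ is known and nonnegative definite. Adding independent $N(0,\psi-\psi_i)$ noise to $z_i$ and $N_p(0,\Delta_i)$ noise to $w_i$ produces Eq.~(\ref{eq:model}). The upper bound for the slope and the test in part (a) therefore extend to such unequal variances. We do not claim that they are sharp for a given unequal array.
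\end{remark}

\subsection{Comparison with the Direct Estimator}\label{sec:prediction}

An unidentified slope need not by itself prevent good prediction. The next theorem shows that it does so when a guarantee is required in every area.

\begin{theorem}\label{thm:prediction}
Assume Eq.~(\ref{eq:model}) and Conditions 1--2. Then $R_m^\Sigma\to1-e^{-\bar\gamma\psi}$ for every $\kappa>0$, whereas
$$\lim_{m\to\infty}R_m=\begin{cases}1-e^{-\bar\gamma\psi},&0<\kappa<\kappa^*,\\ 1-e^{-\psi},&\kappa>\kappa^*.\end{cases}$$
If $\kappa<\kappa^*$, the predictor $Y_i^*(\hat\phi)$ has relative MSPE $1-e^{-\gamma\psi}+o(1)$, uniformly in $i$ and over $\mathcal P_m$. In particular, for large $m$ it beats every constant multiple of $y_i$ in every area. If $\kappa>\kappa^*$, the limit is attained by $e^{-3\psi/2}y_i$.
\end{theorem}

\begin{proof}
We have $EY_i^2\ge\exp(-C\sqrt{\log m})=m^{-o(1)}$. Hence Lemma~\ref{lem:est} and Eq.~(\ref{eq:plugin}) give
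$$E\{Y_i^*(\hat\phi)-Y_i^*(\phi)\}^2\big/EY_i^2\to0$$
uniformly, if $\kappa<\kappa^*$ or if $\Sigma$ is known. Minkowski's inequality and Sec.~\ref{sec:mspe} then give all the upper bounds and the statements about the two predictors.

For the lower bounds, we average Eq.~(\ref{eq:tilt}) for area 1 over a prior on $\mathcal P_m$, and we use the following observation. Suppose that the resulting joint law of $\theta_1$ and the data is within $o(1)$, in total variation, of a law under which $\theta_1$ given the data is normal with a fixed variance $\tau$. Then the average risk of any predictor is, for every $T\ge2$, at least
$$\inf_{b\in\mathbb R}E\min\{(be^{\sqrt\tau Z}-1)^2,T\}-T\,o(1).$$
The expectation equals one at $b=0$ and exceeds one for large $|b|$, uniformly in $T\ge2$. So the infimum may be restricted to a fixed compact interval. By Dini's theorem and Eq.~(\ref{eq:best}), it tends to $1-e^{-\tau}$ as $T\to\infty$. The lower limit of the minimax risk is therefore at least $1-e^{-\tau}$. We may also use priors that lie in $\mathcal P_m$ only with probability tending to one, since conditioning on that event changes the joint law by $o(1)$.

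First, fix an interior point $\phi$ of $\Theta$ and reveal its $(\alpha,\beta,\sigma^2,\Sigma)$. For $i\ge2$, let $W_i=\mu+\Omega^{1/2}t_i$, where the $t_i$ cycle through $\{-1,1\}^p$. Draw $W_1\sim N_p(\mu,AI)$ with $A$ fixed. Conditions 1--2 hold with probability tending to one. Given the data, $\theta_1$ is normal with variance $\tau$, where
$$\frac1\tau=\frac1\psi+\frac1{\sigma^2+\beta^\top(A^{-1}I+\Sigma^{-1})^{-1}\beta}.$$
As $A\to\infty$, $\tau\to\gamma\psi$. Interior points are dense in $\Theta$, so $\liminf R_m\ge\liminf R_m^\Sigma\ge1-e^{-\bar\gamma\psi}$ for every $\kappa$.

Second, let $\kappa>\kappa^*$, and use the family of Sec.~\ref{sec:family} with $\vartheta>1$. Put $\ell=(\log m)^{1/4}$ and draw $\zeta\sim N(0,A)$ with $A$ fixed. Set $s=\zeta/\ell$ if $|\zeta|\le s_0\ell$, an event whose probability tends to one, and set $s=0$ otherwise. Generate areas $2,\dots,m$ as in that section. For area 1, take $t_1=(\ell\sqrt{1+s},0,\dots,0)^\top$, which Lemma~\ref{lem:family}(a) permits. Since $\beta_s^\top v_w=(1+s)v_z$, on that event we have
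$$W_1=\mu+\ell v_w,\qquad\theta_1=\alpha+\beta^\top\mu+\ell v_z+\zeta v_z+\nu_1.$$
Thus $\zeta$ moves the target without moving the covariate.

For fixed $\zeta$, $s\to0$. Also, $\sigma^2>0$ because $\phi_0$ is interior. So the law of $(\nu_1,\eta_1)$ under $\tilde E$ converges in total variation to its value at $s=0$. By Lemma~\ref{lem:family}(b), the law of $(U_2,\dots,U_m)$ is within $o(1)$ of $f_0^{\otimes(m-1)}$. By dominated convergence in $\zeta$, replacing both laws by their values at $s=0$ changes the joint law by $o(1)$.

After this replacement, $w_1$ and all the other areas are independent of $(\theta_1,z_1)$. Given the data, $\theta_1$ is then normal with variance $\tau$, where
$$\frac1\tau=\frac1\psi+\frac1{\sigma^2+Av_z^2}.$$
Letting $A\to\infty$ gives $\liminf R_m\ge1-e^{-\psi}$.
\end{proof}

\section{Numerical Illustration}\label{sec:numerical}

In this section, we evaluate the threshold. The entries of Table~\ref{tab:K} come from Eq.~(\ref{eq:threshold}), not from simulation. For one covariate, $r=M/(1+M)$ with $M=\Omega\{1/\Sigma+\beta^2/(\sigma^2+\psi)\}$.

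\begin{table}[ht]
\centering
\caption{The threshold, and the exponent in Theorem~\ref{thm:rates}(a) when $\kappa=1/2$.}\label{tab:K}
\renewcommand{\arraystretch}{1.25}
\vspace{0.2cm}
\begin{tabular}{lcccccc}
\hline
$r_0$ & 0.10 & 0.25 & 0.50 & 0.75 & 0.90 & 0.99\\ \hline
$\kappa^*$ & 0.66 & 0.94 & 1.32 & 1.66 & 1.87 & 1.99\\
$1-\kappa/\kappa^*$ & 0.25 & 0.47 & 0.62 & 0.70 & 0.73 & 0.75\\ \hline
\end{tabular}
\end{table}

The covariates that are measured worst tolerate the least leverage. The rate also deteriorates well before the threshold is reached. For example, when $r_0=1/2$ and $\kappa=1/2$, the minimax mean squared error for the slope is about $m^{-0.62}$, compared with $O(m^{-1})$ for known $\Sigma$.

\section{Discussion}\label{sec:discussion}

For the functional log model with an intercept and common variances, we have found a sharp limit on the adaptive estimator and the specification test suggested by \citet{mosaferi2021}. Both exist when $\kappa<\kappa^*$, although the rate $m^{-1}$ is lost for every $\kappa>0$. In that range, a corrected EB predictor also beats the direct estimator in every area for large $m$. When $\kappa>\kappa^*$, no bootstrap or other correction gives a uniformly consistent slope, or a worst-area relative MSPE asymptotically below that of the rescaled direct estimator. Outside information about $\Sigma$, or a further assumption on the design, is then necessary.

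These are asymptotic worst-case statements. Above the threshold, they do not rule out gains on average over the areas, or for a particular design that is far from normal. The estimator in Lemma~\ref{lem:est} searches a large finite set and is not meant for routine computation. We have not treated the case $\kappa=\kappa^*$, models without an intercept, or error covariances that are known up to a scalar factor when $p\ge2$ or when they vary across areas. The last two settings supply additional identifying restrictions, and their answers may differ.

\end{document}
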